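# The Optimal Regret of Sparse Linear Bandits with Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits in dimension $d$ whose reward parameter has $S$ nonzero coordinates. The action sets have at most $K$ elements and are chosen by an adversary who sees the history. We determine the optimal regret for all $S,d,K,T$, up to factors logarithmic in $dT$, both when $S$ is known and when it is not. For polynomially large $K\ge d$ and long horizons, the minimax regret with known $S$ is $S^{1/4}\sqrt{dT}$, below the classical rate $\sqrt{SdT}$. With unknown $S$, one algorithm achieves $\sqrt{SdT}$ for all $S$ simultaneously. This improves the previous bound $S\sqrt{dT}$, and no algorithm that is optimal at $S=1$ does better. The lower bound for unknown $S$ follows from a reduction that holds for every parameter set. We also show that an instance-dependent regret of $d^2/\Delta$ cannot be avoided, even with two actions and $S=1$.

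## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector from a given set and earns a noisy reward whose mean is linear in that vector. Over $T$ rounds in dimension $d$, the optimal regret is about $d\sqrt T$. If the unknown parameter has only $S$ nonzero coordinates and $S$ is known, the regret falls to $\tilde O(\sqrt{SdT})$, even for adversarial action sets [2]. A matching lower bound appears in [16, Section 24.3].

Jin, Jang and Cesa-Bianchi [13] gave the first sparse bounds for adversarial action sets and unknown $S$. For any chosen $C\ge1$, their algorithm has regret $\tilde O((C+S/C)\sqrt{dT})$. Its instance-dependent bound contains a term $d^2/\Delta$, where $\Delta$ is the smallest gap. They asked whether $S\sqrt{dT}$ and $d^2/\Delta$ are necessary.

The lower bound $\sqrt{SdT}$ uses exponentially many actions, so it does not apply to action sets that can be listed. For dense parameters, Jin [12] recently showed that polynomially many adaptively chosen actions lead to regret $d^{3/4}\sqrt T$. We solve the sparse problem for every number of actions, with and without knowledge of $S$.

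**Main contributions.** All proofs are in the appendix.

- We find the minimax regret for known $S$ and all $S,d,K,T$ (Theorem 2). For polynomial $K\ge d$ and $T\ge Sd$, it is $\tilde\Theta(S^{1/4}\sqrt{dT})$.
- We give a sparsity-agnostic algorithm with one tuning parameter (Theorem 1). For polynomial $K$ its regret is $\tilde O((C+\sqrt S/C)\sqrt{dT})$.
- For an arbitrary parameter set, we lower bound the cost of adaptation by the ordinary minimax regret of that set (Theorem 3).
- We deduce that, for every learner, some tuning of our algorithm matches it at all sparsity levels at once (Corollary 4). In particular, $S\sqrt{dT}$ is the right answer to the first question of [13] only when $\log K$ is at least of order $S$, up to logarithms.
- We show that $d^2/\Delta$ is necessary already for $K=2$ and $S=1$ (Theorem 5).

Our upper bounds hold in the setting of [13]. Our lower bounds use an adversary who sees past rewards as well as past actions, as in [12].

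| Reference | Sparsity agnostic | Actions | Regret |
|---|---|---|---|
| [1] | yes | any | $d\sqrt T$ |
| [2] | no | any | $\sqrt{SdT}$ |
| [13] | yes | any | $(C+S/C)\sqrt{dT}$ |
| [12] | yes | $K\ge d$ | $(d\log K)^{1/4}\sqrt{dT}$ |
| **This paper, tight** | no | $K\le d$ | $\min\{\sqrt{KS},(KSd)^{1/4}\}\sqrt T$ |
| **This paper, tight** | no | $K\ge d$ | $\min\{\sqrt S,(S\log K)^{1/4}\}\sqrt{dT}$ |
| **This paper, tight** | yes | $K\ge d$ | $(C+\min\{S,\sqrt{S\log K}\}/C)\sqrt{dT}$ |

*Table 1: Regret for adaptive action sets and $T\ge S^2d$, omitting factors logarithmic in $dT$.*

**Technical challenges.** The upper bound builds on the repair sequences of [12]. A predictor that errs by $\alpha$ standard errors on some action can be corrected with a short message, and each correction reduces its squared error by $\alpha^2$. We apply repairs to the estimator of [2], whose total squared error is $\tilde O(S)$. A quadratic exploration bonus then lets one master algorithm compete with all radii $\alpha$ at once.

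The lower bounds are the main work. As in [12], each episode hides a good action among decoys. The construction there relies on a Gaussian posterior, whereas a sparse prior becomes hard to control once adaptive measurements couple its coordinates. Our adversary removes overused directions from the action set. After each episode it adds synthetic measurements that make the total design a multiple of the identity. The posterior is then a product measure again. We prove that the removed directions, although chosen after the decoys are seen, nearly miss the good action.

For unknown $S$, we use one extra coordinate to subtract from each action its posterior mean. With $\pm1$ rewards, the resulting observations are exactly fair coins. A learner that rarely explores under one fixed simple parameter therefore rarely explores under the whole prior.

### 1.1 Additional related work

**Finite action sets.** For oblivious action sets, regret $\sqrt{dT}$ is achievable up to logarithms in $KT$ [4, 7]. The rate $\sqrt{KST}$ follows from [10], and [9] gives lower bounds of this form in high dimension. A dimension-free lower bound $K^{1/4}T^{3/4}$ appears in [3]. These two rates and the dense rate of [12] are special cases of Theorem 2.

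**Model selection.** Regret balancing adapts to an unknown model at the cost of squaring its regret coefficient [8]. Lower bounds for particular model families appear in [15, 17, 19]. Theorem 3 places no condition on the family. Cancelling a running estimate with an extra coordinate was used in [14] to prove lower bounds for adaptive regression.

**Instance-dependent bounds.** Oh and Lee [18] prove an $\Omega(d^2/\Delta)$ bound using exponentially many actions and no sparsity constraint. They also study and review quadratic bonuses.

## 2 Problem definition

Fix $d\ge2$ and $2\le K\le\infty$. In each round $t=1,\dots,T$:

1. The adversary presents a nonempty compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$, with $|\mathcal A_t|\le K$.
2. The learner picks $A_t\in\mathcal A_t$, possibly at random.
3. The learner receives $X_t=\langle A_t,\theta_*\rangle+\varepsilon_t$.

Here $\|\theta_*\|_2\le1$. The set $\mathcal A_t$ may depend on $\theta_*$, on past actions and rewards, and on the adversary's own randomness. Let $\mathcal F_t$ contain everything up to and including $\mathcal A_t$. As in [1, 2], the noise satisfies $\mathbb E[e^{z\varepsilon_t}\mid\mathcal F_t,A_t]\le e^{z^2/2}$ for all $z$. This covers standard Gaussian noise and rewards in $\{-1,1\}$.

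The regret is
$$R_T=\sum_{t=1}^T\mathrm{gap}_t(A_t),\qquad \mathrm{gap}_t(a)=\max_{a'\in\mathcal A_t}\langle a'-a,\theta_*\rangle .$$
The *regret of a learner on $\Theta$* is the supremum of $\mathbb E[R_T]$ over $\theta_*\in\Theta$, adversaries and noise. Its infimum over learners is $\mathfrak R_T(\Theta,K)$. For $1\le S\le d$, let $\Theta_S$ be the set of vectors in the unit ball with at most $S$ nonzero coordinates.

Put $k=\min\{K,d\}$ and $\Lambda=\log(3dT)$. Our rates are
$$\Phi_T(S)=\min\Big\{T,\ \sqrt{kST},\ (kSd\log K)^{1/4}\sqrt T,\ (k\log K)^{1/4}T^{3/4}\Big\},$$
$$\Psi(S,B)=\min\Big\{1,\ \frac{kS}{B},\ \frac{\sqrt{kSd\log K}}{B},\ \Big(\frac{k\log K}{B}\Big)^{1/3}\Big\}.$$
Comparing them term by term gives
$$\Phi_n(S)\ge B\iff n\Psi(S,B)\ge B,\tag{1}$$
and the same holds with equalities.

### 2.1 Online regression

For each nonempty $I\subseteq[d]$, fix a $1/T$-net of the unit ball of $\mathbb R^I$ with at most $(3T)^{|I|}$ points. Define a prior $\pi_0$ by choosing uniformly a size, then a set $I$ of that size, then a net point. Every $\theta_*\in\Theta_S$ is within $1/T$ of a point $\vartheta_0$ with $\log(1/\pi_0(\vartheta_0))\le2S\Lambda$.

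Let $\hat X_t$ be the average of $\langle A_t,\vartheta\rangle$ under weights proportional to
$$\pi_0(\vartheta)\exp\Big(-\tfrac14\sum_{u<t}(X_u-\langle A_u,\vartheta\rangle)^2\Big).$$
This standard forecaster plays the role of SeqSEW [11] in [2, 13]. Lemma 10 shows that, for $\theta_*\in\Theta_S$,
$$1+\mathbb E\sum_{t}(\hat X_t-\langle A_t,\theta_*\rangle)^2\le35S\Lambda.\tag{2}$$

## 3 A sparsity-agnostic algorithm

Our algorithm runs exponential weights [5] with optimal-design exploration [6, 16] over three types of experts.

A *net expert* is a point $\vartheta$ in the support of $\pi_0$. It recommends a maximizer of $\langle a,\vartheta\rangle$ and has prior weight $\pi_0(\vartheta)/3$.

The other two types are used only if $K<\infty$. Each such expert has a radius $\alpha=2^j$ with $j\in\mathbb Z$, and a *script*, which is a finite sequence of triples $(t,i,\varsigma)\in[T]\times[K]\times\{\pm1\}$. Its state $(\vartheta,M)$ starts at $(0,I)$. In round $t$ it goes through the triples with first entry $t$. For each one it takes the $i$-th action $a$ of $\mathcal A_t$ and performs the *repair* of [12],
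$$\vartheta\leftarrow\vartheta+\varsigma\alpha M^{-1}a/\|a\|_{M^{-1}},$$
skipping missing or zero actions. It then recommends a maximizer of $\langle a,\vartheta\rangle+\alpha\|a\|_{M^{-1}}$.

A *static expert* does nothing else. A *learning expert* ends round $t$ with the update
$$\vartheta\leftarrow V_t^{-1}(V_{t-1}\vartheta+\hat X_tA_t),\qquad M\leftarrow V_t,\qquad\text{where } V_t=I+\sum_{u\le t}A_uA_u^\top .$$
A static or learning expert with a script of length $N$ has prior weight $2^{-|j|}(4KT)^{-N}/18$. The prior weights $\pi(e)$ of all experts sum to at most one.

For a distribution $p$ on actions, write $\Gamma(p)=\mathbb E_{a\sim p}[aa^\top]$. By the Kiefer–Wolfowitz theorem [16, Chapter 21], some distribution $\nu_t$ on $\mathcal A_t$ satisfies $a^\top\Gamma(\nu_t)^+a\le\dim\operatorname{span}\mathcal A_t\le k$ for all $a\in\mathcal A_t$.

> **Algorithm 1: SparseRepair**
>
> **Input:** $T$, $K$ and a budget $B\in(0,T/2]$. Set $\eta=B/(kT)$ and $w=\pi$.
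>
> For $t=1,\dots,T$:
> 1. Receive $\mathcal A_t$ and the recommendations $a_t^e$. Let $q_t$ be the law of $a_t^e$ when $e$ is drawn proportionally to $w$.
> 2. Play $A_t\sim p_t=(1-\eta k)q_t+\eta k\nu_t$, compute $\hat X_t$, and observe $X_t$.
> 3. Set $b_t(a)=\min\{2,(B/d)\|a\|^2_{V_{t-1}^{-1}}\}$ and $\hat g_t(a)=a^\top\Gamma(p_t)^+A_tX_t+b_t(a)$.
> 4. Multiply each $w(e)$ by $\exp(\eta\hat g_t(a_t^e))$.

A budget above $T/2$ is replaced by $T/2$. The next bound is trivial in that case.

**Theorem 1.** *For every $B>0$, simultaneously for all $S$, the regret of SparseRepair on $\Theta_S$ is $O\big(\Lambda\,(B+T\Psi(S,B))\big)$.*

For $B=C\sqrt{dT}$ this gives
$$\tilde O\Big(\big(C+\min\{S,\sqrt{S\log K}\}/C\big)\sqrt{dT}\Big).\tag{3}$$
With polynomially many actions and $C=1$, the algorithm thus attains $\tilde O(\sqrt{SdT})$ without knowing $S$.

## 4 The minimax regret with known sparsity

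**Theorem 2.** *There are universal constants $c,c'>0$ such that, for all $S,d,K,T$,*
$$\frac{c\,\Phi_T(S)}{\log(2d)}\le\mathfrak R_T(\Theta_S,K)\le c'\Lambda\,\Phi_T(S).$$
*The lower bound holds with independent standard Gaussian noise.*

The upper bound is Theorem 1 with $B=\Phi_T(S)$, by (1). For $K\ge d$, $\log K\le S$ and $T\ge Sd$, the rate is the geometric mean of two known rates: $\sqrt{dT\log K}$ for a fixed action set, and $\sqrt{SdT}$ for unrestricted action sets.

## 5 The price of adaptation

The next result does not involve sparsity. For any nonempty subset $\Theta$ of the unit ball of $\mathbb R^d$, define in $\mathbb R^{d+2}$
$$\theta_0=\tfrac12(0,0,1),\qquad\Theta^+=\{\tfrac12(\theta,1,1):\theta\in\Theta\}.$$

**Theorem 3.** *Suppose a learner for horizon $T$ and at most $K$ actions has regret at most $B$ on $\{\theta_0\}$ and at most $R$ on $\Theta^+$. Then, for every $n\le T/4$,*
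$$\mathfrak R_n(\Theta,K)=O\Big(\log^{3/2}(2n)\,\big(1+B+nR/T\big)\Big),$$
*with a universal constant.*

To read this bound, choose $n$ so that $\mathfrak R_n$ exceeds $B$ by a large enough logarithmic factor. Then $R/T$ is at least about $\mathfrak R_n/n$. However large $T$ is, the learner's average regret is no better than that of a learner with only $n$ rounds. If $\mathfrak R_n$ grows like $\sqrt{Dn}$, this says $B(B+R)=\tilde\Omega(DT)$, which is the squaring paid by regret balancing.

**Corollary 4.** *Take any learner and let $R(S)$ be its regret on $\Theta_S$. Then, for all $S$,*
$$R(S)=\Omega\big(\Lambda^{-5}\,T\,\Psi(S,R(1))\big).$$
*Hence SparseRepair with $B=R(1)$ has regret $O(\Lambda^6R(S))$ on every $\Theta_S$.*

In particular, the trade-off (3) cannot be improved when $K\ge d$ and $T\ge S^2d$.

**An instance-dependent lower bound.** Small action sets reduce the worst-case regret, but they do not reduce the instance-dependent regret.

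**Theorem 5.** *Let $d\ge129$, $2\le S\le d$, $0<\Delta\le1/32$ and $T\ge Sd/\Delta^2$. With two actions per round, every learner has at least one of the following:*

- *expected regret $\Omega(Sd/\Delta)$ on a $1$-sparse instance whose gap is $\Delta$ in every round;*
- *expected regret at least $\Delta^3T/(4Sd)$ on an $S$-sparse instance.*

Take $S=d$. A learner with worst-case regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ rules out the second case once $T$ is a large enough polynomial in $d/\Delta$. It therefore pays $\Omega(d^2/\Delta)$ on a $1$-sparse instance, which matches [1] up to logarithms.

## 6 Limitations and open problems

Our lower bounds make no claim about adversaries who cannot see the rewards. Theorems 3 and 5 use $\pm1$ rewards, whose noise is conditionally subgaussian but has a law that depends on the action. Like the sparse algorithms of [2, 13], SparseRepair is not computationally efficient.

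Three questions remain.

1. What are the exact logarithmic factors?
2. What is the minimax regret with $K$ actions for other structures, such as low rank? Theorem 3 applies to them, but the construction for Theorem 2 is specific to sparsity.
3. How much of the gain from sparsity is available in polynomial time?

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

[3] N. Abe, A. Biermann, P. Long. Reinforcement learning with immediate rewards and linear hypotheses. Algorithmica, 2003.

[4] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

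[6] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[7] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

[8] A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit. Dynamic balancing for model selection in bandits and RL. ICML, 2021.

[9] H. Flynn, J. Olkhovskaya, P. Rognon-Vael. Sparse nonparametric contextual bandits. arXiv:2503.16382, 2025.

[10] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[11] S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. COLT, 2011.

[12] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[13] T. Jin, K. Jang, N. Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. NeurIPS, 2024. arXiv:2406.01192.

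[14] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

[15] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[16] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[17] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

[18] M. Oh, H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.

[19] Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

## A Notation

Logarithms are natural, and $c,c_1,c_2$ are positive universal constants, with $c$ allowed to change from line to line. We write $\|a\|_M^2=a^\top Ma$, $M^+$ for the pseudoinverse, and $\mathrm I(\cdot\,;\cdot)$ for mutual information. All projections are orthogonal. A *sign with mean $u$* is a $\{-1,1\}$-valued random variable with expectation $u$.

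## B Analysis of SparseRepair

**Lemma 6.** *Let $\theta_*\in\Theta_S$, and fix a radius $\alpha$ and the static or learning type. There is a random script whose expert makes $\mathcal F_t$-measurable recommendations $a_t^\circ$ with $\mathrm{gap}_t(a_t^\circ)\le2\alpha\|a_t^\circ\|_{M^{-1}}$. Its expected length is at most $1/\alpha^2$ for the static type and $35S\Lambda/\alpha^2$ for the learning type.*

*Proof.* Build the script online. In round $t$, while some action has $|\langle a,\theta_*-\vartheta\rangle|>\alpha\|a\|_{M^{-1}}$, append the repair on $a$ with the sign of $\langle a,\theta_*-\vartheta\rangle$. This changes the potential $\|\theta_*-\vartheta\|_M^2$ by
$$\alpha^2-2\alpha|\langle a,\theta_*-\vartheta\rangle|/\|a\|_{M^{-1}}<-\alpha^2,$$
so the loop ends. All confidence intervals are then valid, which gives the gap bound.

The potential starts at no more than $1$, and for a static expert it never increases. The learning update returns the minimizer $\vartheta'$ of
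$$F(z)=\|z-\vartheta\|_{V_{t-1}}^2+(\hat X_t-\langle A_t,z\rangle)^2 .$$
Since $F(\theta_*)=F(\vartheta')+\|\theta_*-\vartheta'\|_{V_t}^2$, the update raises the potential by at most $(\hat X_t-\langle A_t,\theta_*\rangle)^2$. Now apply (2). ∎

**Lemma 7.** *Let $e^\circ$ be a random expert whose recommendations $a_t^\circ$ are $\mathcal F_t$-measurable. Then*
$$\mathbb E[R_T]\le\mathbb E\sum_t\big(\mathrm{gap}_t(a_t^\circ)-b_t(a_t^\circ)\big)+\frac{kT}{B}\,\mathbb E\log\frac1{\pi(e^\circ)}+(31+2\Lambda)B .$$

*Proof.* Let $g_t(a)=\langle a,\theta_*\rangle+b_t(a)\in[-1,3]$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Then $\mathbb E_t\hat g_t(a)=g_t(a)$.

Fix $a\in\mathcal A_t$ and put $z=\eta a^\top\Gamma(p_t)^+A_t$. The design $\nu_t$ ensures $|z|\le1$, and $\mathbb E_tz^2=\eta^2a^\top\Gamma(p_t)^+a$. Also $\eta\le1/4$. The noise condition gives $\mathbb E_te^{\eta\hat g_t(a)}\le\mathbb E_te^u$, where
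$$u=z\langle A_t,\theta_*\rangle+z^2/2+\eta b_t(a)\le2 .$$
Using $e^u\le1+u+2u^2$ and $u^2\le4.5z^2+8\eta^2$, we get
$$\mathbb E_te^{\eta\hat g_t(a)}\le1+\eta g_t(a)+9.5\,\eta^2a^\top\Gamma(p_t)^+a+16\eta^2 .$$

Since $q_t\le2p_t$, the $q_t$-average of $a^\top\Gamma(p_t)^+a$ is at most $2k$. The $q_t$-average of $g_t$ is at most $\mathbb E_tg_t(A_t)+4\eta k$. So the total weight $W_t$ after round $t$ satisfies
$$\mathbb E_t\log(W_t/W_{t-1})\le\eta\,\mathbb E_tg_t(A_t)+31k\eta^2 .$$

On every path, $W_0\le1$ and $\log W_T\ge\log\pi(e^\circ)+\eta\sum_t\hat g_t(a_t^\circ)$. The expert $e^\circ$ may depend on the future, but $a_t^\circ$ does not, so $\hat g_t(a_t^\circ)$ is conditionally unbiased. Hence
$$\mathbb E\sum_t\big(g_t(a_t^\circ)-g_t(A_t)\big)\le\eta^{-1}\,\mathbb E\log(1/\pi(e^\circ))+31B .$$

Finally,
$$\mathrm{gap}_t(A_t)=\big(\mathrm{gap}_t(a_t^\circ)-b_t(a_t^\circ)\big)+\big(g_t(a_t^\circ)-g_t(A_t)\big)+b_t(A_t).$$
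The elliptical potential bound $\sum_t\|A_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T/d)$ [1, Lemma 11] gives $\sum_tb_t(A_t)\le2\Lambda B$. ∎

**Proof of Theorem 1.** We distinguish cases by the first term that attains the minimum in $\Psi$. If it is $1$, use $R_T\le2T$. Otherwise we bound the first two terms of Lemma 7, using $\log(4KT)=O(\Lambda\log K)$.

*Second term.* The net expert $\vartheta_0$ has gaps at most $2/T$. It contributes $2+O(\Lambda kST/B)$, and $2\le B+kT/B$.

*Third term.* Here $\log K\le d$. Take the learning expert of Lemma 6. By the AM–GM inequality,
$$\mathrm{gap}_t(a_t^\circ)\le\min\{2,\,2\alpha\|a_t^\circ\|_{V_{t-1}^{-1}}\}\le b_t(a_t^\circ)+\alpha^2d/B .$$
The contribution is therefore
$$O\Big(\frac TB\Big(\alpha^2d+k(1+|j|)+\frac{\Lambda^2kS\log K}{\alpha^2}\Big)\Big).$$
Choose $\alpha^4$ within a factor $16$ of $\Lambda^2kS\log K/d$. Then $|j|=O(\Lambda)$, and the contribution is $O(\Lambda T\sqrt{kSd\log K}/B)$.

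*Fourth term.* Here $k\log K\le B$. The static expert of Lemma 6 contributes
$$O\Big(\alpha T+\frac{kT}B\Big(1+|j|+\frac{\Lambda\log K}{\alpha^2}\Big)\Big).$$
Choosing $\alpha^3$ within a factor $8$ of $k\log K/B$ makes this $O(\Lambda T(k\log K/B)^{1/3})$. ∎

## C Proof of the lower bound in Theorem 2

The noise is standard Gaussian throughout this appendix. We bound the regret averaged over a prior, which bounds the worst case from below. The first lemma is the classical bound of [5].

**Lemma 8.** *Let the actions be $e_1,\dots,e_k$ and let $\theta_*=\Delta e_J$, with $J$ uniform and $\Delta=\frac14\min\{1,\sqrt{k/T}\}$. Every learner has expected regret at least $3\Delta T/8$.*

*Proof.* Let $N_j$ count the plays of $e_j$. By Pinsker's inequality, the total variation distance between the runs under $0$ and under $\Delta e_j$ is at most $\frac\Delta2\sqrt{\mathbb E_0N_j}$. Averaging over $j$ gives $\mathbb E[N_J]/T\le1/k+\frac\Delta2\sqrt{T/k}\le5/8$. ∎

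**Proposition 9.** *Let $S\le d\le K$ and $T\ge Sd$. There are an adversary and a prior on $S$-sparse vectors of squared norm at most $Sd/(2T)$ under which every learner has expected regret at least*
$$c\sqrt{dT\min\{S,\sqrt{S\log K}\}/\log(2d)} .$$

*Proof.* If $d<2^{20}$ or $S<2^{15}\log d$, Lemma 8 suffices. Otherwise replace $K$ by $\min\{K,\lfloor e^{S/2^{14}}\rfloor\}$. This keeps $K\ge d$ and changes the claim by at most a constant factor. Set
$$m=\Big\lfloor\sqrt{S/(2^{14}\log K)}\Big\rfloor,\quad s=m\lceil2^{12}\log K\rceil,\quad p=\Big\lfloor\frac d{2ms}\Big\rfloor,\quad n=\Big\lfloor\frac Tm\Big\rfloor,$$
$$\epsilon=2^{-11},\quad\ell=\log\frac{eK}d,\quad\lambda=1+\frac{2^{19}n}d,\quad\Delta^2=\frac{\epsilon\ell}\lambda,\quad\beta=\frac\Delta{\sqrt s}.$$
Then $m\ge1$, $2ms\le S$, $n\ge d$ and $m\lambda\beta^2\le\epsilon$.

**The prior.** Form $s$ rows of $2m$ blocks, where the blocks are disjoint sets of $p$ coordinates. Independently for each block $b$, let $y_b$ be a uniformly random signed basis vector of that block. Put $y=\sum_by_b$ and $\theta_*=\beta y$. This vector is $S$-sparse, and
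$$\|\theta_*\|^2=2m\Delta^2\le2^{-28}m^2\ell d/T\le Sd/(2T).$$

**The adversary.** There are $m$ episodes of $n$ rounds, followed by arbitrary rounds. The adversary keeps a set of *live* blocks, initially all of them, and a vector $Z$, initially zero. Let $\mathcal G$ consist of the history before the current episode and the variables $\mathbf c,J,W'$ drawn below in earlier episodes. Put $\mu=\mathbb E[\theta_*\mid\mathcal G]$. An episode has three steps.

1. Choose one live block uniformly from each row. Call this set $I$, and put $c_*=s^{-1/2}\sum_{b\in I}y_b$. Let $\nu$ be the law of $c_*$ given $\mathcal G$. Draw $J$ uniformly from $[K]$. Form a list $\mathbf c=(c_1,\dots,c_K)$ with $c_J=c_*$ and the other entries drawn independently from $\nu$.
2. In round $t$, let $G_t=\sum A_uA_u^\top$, summed over the earlier rounds of this episode. Let $P_t$ project onto the span of $\mu$ and of the eigenvectors of $G_t$ with eigenvalue above $\lambda-1$. Offer $\mathcal A_t=\{c_i-P_tc_i:i\in[K]\}$.
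3. Let $G$ be the same sum over the whole episode and put $H=\lambda I_d-G$. Draw $W'\sim N(H\theta_*,H)$ and set $W=W'+\sum A_tX_t$, again summing over the episode. Add $\beta W$ to $Z$ and remove $I$ from the live blocks.

Each action has norm at most one and lies in the invariant subspace on which $G_t\preceq(\lambda-1)I_d$. By induction $G\preceq\lambda I_d$, so step 3 is well defined.

**The posterior.** Let $\mathcal D$ consist of the episode's transcript and $W'$. Fix $(\mathcal G,\mathbf c)$, and run steps 2 and 3 with an arbitrary $\theta\in\mathbb R^d$ in place of $\theta_*$. The law of $\mathcal D$ does not involve $J$. Its density with respect to the law at $\theta=0$ is
$$\exp\big(\langle W,\theta\rangle-\lambda\|\theta\|^2/2\big).$$
This density integrates to one for every $\theta$, so $W\sim N(0,\lambda I_d)$ at $\theta=0$. We obtain three facts.

- **(a)** Given $(\mathcal G,\mathbf c,J,\theta_*)$, we have $W\sim N(\lambda\theta_*,\lambda I_d)$. Given $(\mathcal G,\mathbf c,W)$, the data $\mathcal D$ are independent of $(J,\theta_*)$.
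- **(b)** Given $\mathcal G$, the removed blocks are known and the live blocks are independent, with laws proportional to $\exp\langle Z,y_b\rangle$. This follows by induction from Bayes' rule, because $\|\theta_*\|$ is constant and $(\mathbf c,J)$ reveals only the blocks in $I$.
- **(c)** After $e$ episodes, $Z=\rho y+\sqrt\rho\,g$ with $\rho=e\lambda\beta^2\le\epsilon$. Here $g$ is standard normal, and $g$, $y$ and the sequence of sets $I$ are independent.

From now on fix an episode.

**The rewards say little about $J$.** Given $\mathcal G$, the list has law $\nu^{\otimes K}$ for every value of $J$. So $J$ is independent of $(\mathcal G,\mathbf c)$. By (a) and (b), each block satisfies $\mathrm I(y_b;W\mid\mathcal G)\le\lambda\beta^2/2$. The set $I$ is independent of $(y,W)$ given $\mathcal G$, and it consists of $s$ conditionally independent blocks. Therefore
$$\mathrm I(J;\mathcal G,\mathbf c,\mathcal D)=\mathrm I(J;W\mid\mathcal G,\mathbf c)\le \mathrm I(J,\mathbf c;W\mid\mathcal G)=\mathrm I(c_*;W\mid\mathcal G)\le\frac{s\lambda\beta^2}2=\frac{\epsilon\ell}2.\tag{4}$$

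**No small subspace captures many candidates.** Let $r=\lfloor\epsilon d\rfloor$. Call the list *spread* if, for every projection $\Pi$ of rank at most $r/64$, fewer than $r$ indices satisfy $\|\Pi c_i\|^2>1/16$. We claim that the list is spread with probability at least $1-2/K$.

Let $\nu_0$ be the law that $\nu$ would be if $Z=0$, and let $\chi=\sum_x\nu(x)^2/\nu_0(x)$. By symmetry, the uniform average of $\exp\langle Z,y_b\rangle$ over the values of a block is at least one. So (b) and (c) give
$$\mathbb E\chi=\mathbb E\frac{\nu(c_*)}{\nu_0(c_*)}\le\mathbb E\exp\Big\langle Z,\sum_{b\in I}y_b\Big\rangle\le e^{3\epsilon s/2}.$$
Thus $\chi\le e^{2\epsilon s}$ except with probability $e^{-\epsilon s/2}\le1/K$. Condition on a value of $\mathcal G$ where this holds.

Every row has at least $mp\ge d/(4s)$ live coordinates. By Cauchy–Schwarz and Lemma 11, every fixed projection $P$ of rank at most $r$ satisfies
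$$\mathbb E_{x\sim\nu}\,e^{s\|Px\|^2/8}\le\sqrt\chi\;e^{2\epsilon s}\le e^{3\epsilon s}.$$

Take distinct indices $i_1,\dots,i_r$, and let $u_j$ be the projection of $c_{i_j}$ onto the span of $c_{i_1},\dots,c_{i_{j-1}}$. Applying the last display successively, then Markov's inequality, gives
$$\mathbb P\Big(\sum_j\|u_j\|^2\ge r/64\Big)\le e^{-4\epsilon sr+3\epsilon sr}\le K^{-2r}.$$
By a union bound, with probability at least $1-1/K$ the sum is below $r/64$ for all choices of indices.

The vectors $c_{i_j}-u_j$ are orthogonal and have norm at most one. So, on this event, every $\Pi$ of rank at most $r/64$ satisfies
$$\sum_j\|\Pi c_{i_j}\|^2\le2\sum_j\|u_j\|^2+2\operatorname{rank}\Pi\le r/16 .$$
This proves the claim.

**The regret of one round.** Let $\Pi$ project onto the span of $A_t$ and the range of $P_t$. Since $\operatorname{tr}G_t\le n$, its rank is at most $d/2^{19}+2\le r/64$. Define $\mathcal B=\{i:\|\Pi c_i\|^2>1/16\}$ if the list is spread, and $\mathcal B=\emptyset$ otherwise. This set is determined by $(\mathcal G,\mathbf c,\mathcal D)$ and has fewer than $r$ elements.

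We have $\log(K/r)\ge\max\{\ell,11\log2\}$. Fano's inequality for lists and (4) give
$$\mathbb P(J\in\mathcal B)\le\frac{\epsilon\ell/2+\log2}{\log(K/r)}\le2^{-12}+\frac1{11}.$$
Hence $\|\Pi c_*\|\le1/4$ with probability at least $7/8$.

Put $v=c_*-P_tc_*-A_t$, so that $\mathrm{gap}_t(A_t)\ge\langle v,\theta_*\rangle$. On the event just described, $\langle v,c_*\rangle\ge1-\frac1{16}-\frac14$. In all cases $\langle v,c_*\rangle\ge-1$. Therefore $\mathbb E\langle v,c_*\rangle\ge0.47$.

Let $\bar\mu=\mathbb E[\theta_*\mid\mathcal G,W]$ and let $\bar\mu_I$ be its restriction to the blocks in $I$. By (a) and (b),
$$\mathbb E[\theta_*\mid\mathcal G,\mathbf c,J,\mathcal D]=\Delta c_*+\bar\mu-\bar\mu_I .$$
By Pinsker's inequality, the means of two laws on unit vectors differ in squared norm by at most twice their KL divergence. Applying this block by block, and using (c) for the second bound, gives
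$$\mathbb E\|\bar\mu-\mu\|^2\le2ms\,\lambda\beta^4\le2\epsilon\Delta^2,\qquad\mathbb E\|\bar\mu_I\|^2\le s\beta^2\epsilon=\epsilon\Delta^2 .$$
Since $v\perp\mu$ and $\|v\|\le2$, we conclude that
$$\mathbb E\,\mathrm{gap}_t(A_t)\ge\big(0.47-2\sqrt{2\epsilon}-2\sqrt\epsilon\big)\Delta\ge\Delta/4 .$$

The total regret is at least $mn\Delta/4\ge c\sqrt{m\ell dT}$. Finally $\ell\ge\log K/\log d$, so $m\ell\ge c\sqrt{S\log K}/\log d$. ∎

**Proof of the lower bound in Theorem 2.** If $T<k$, use Lemma 8. Otherwise define the positive integers
$$h=\big\lfloor\min\{S,\,d/k,\,\sqrt{T/k}\}\big\rfloor,\qquad S'=\big\lfloor\min\{S/h,\,T/(kh^2),\,k\}\big\rfloor .$$
Run $h$ independent copies of Proposition 9, one after another, on disjoint coordinates. Each has dimension $k$, sparsity $S'$ and horizon $\lfloor T/h\rfloor\ge S'k$. The combined parameter is $S$-sparse, and its squared norm is at most $h^2S'k/T\le1$. Earlier copies are independent of the current one, so the lower bounds add.

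If $K\ge d$, then $h=1$ and $S'=\lfloor\min\{S,T/d\}\rfloor$. Proposition 9 gives $c\,\Phi_T(S)/\sqrt{\log(2d)}$.

If $K<d$, the total is at least $c\sqrt{kT}\,(h^2S')^{1/4}/\sqrt{\log(2d)}$. We claim that
$$h^2S'\ge\tfrac18\min\{S^2,\,Sd/k,\,T/k\}.$$
If $S$ or $\sqrt{T/k}$ attains the minimum defining $h$, this follows from $S'\ge1$. Otherwise it follows from $h\ge d/(2k)$ and $h^2S'\ge\frac12\min\{hS,T/k,h^2k\}$. Since $\log K\le\log d$, the total is at least $c\,\Phi_T(S)/\log(2d)$. ∎

## D Proofs for Section 5

**Proof of Theorem 3.** Assume $n\ge2$, let $\mathcal L$ be the given learner, and put $\sigma=2+2\sqrt{\log n}$.

**Reduction to a finite game.** Take finite $n^{-2}$-nets of $\Theta$ and of the unit ball. Consider the $n$-round game in which the parameter and the actions come from these nets, with at most $K$ actions per round. The feedback is a sign with mean $\langle a,\theta\rangle/\sigma$, and regret is still measured with $\langle a,\theta\rangle$. This game is finite, so it has a value $v$.

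We claim that $\mathfrak R_n(\Theta,K)\le v+O(1)$. An optimal learner for the finite game can play the original game by rounding actions to the net and replacing $X_t$ by a sign with mean $\operatorname{clip}_{[-1,1]}(X_t/\sigma)$. By the subgaussian tail bound, the conditional mean of this sign is within $O(n^{-2})$ of its value in the finite game. The conditional laws of the rounded action sets, given the rounded history, form a strategy for the finite adversary. The two runs thus differ by $O(1/n)$ in total variation, which proves the claim.

By the minimax theorem, some distribution over parameters $\theta$ and adversaries forces regret at least $v$ on every learner. We now construct a learner for this distribution. It uses layers as in [4].

**The construction.** Let $\mu_t$ be the posterior mean of $\theta$ after seeing $\mathcal A_t$. Let $j_*=\lceil\log_2n\rceil$. For $j\le j_*+1$ define
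$$\Delta_j=2^{1-j},\qquad f_t(a)=\max_{a'\in\mathcal A_t}\langle a'-a,\mu_t\rangle,\qquad\mathcal A_{t,j}=\{a\in\mathcal A_t:f_t(a)\le4\Delta_j\}.$$
Note that $\mathcal A_{t,1}=\mathcal A_t$. Keep independent copies $\mathcal L_1,\dots,\mathcal L_{j_*}$ of $\mathcal L$.

In round $t$, go through the levels $j=1,\dots,j_*$. The *safe action* of level $j$ is $(0,0,\Delta_j)/\sigma$. Its *probes* are
$$\varsigma\,(a,-\langle a,\mu_t\rangle,0)/\sigma,\qquad a\in\mathcal A_{t,j},\ \varsigma\in\{\pm1\}.$$
Split the probes into at most four groups of size at most $K-1$. Offer each group, together with the safe action, to $\mathcal L_j$ for $\tau=\lfloor T/(4n)\rfloor$ consecutive simulated rounds.

- When $\mathcal L_j$ picks the safe action, give it a fresh sign with mean $\Delta_j/(2\sigma)$.
- When it picks a probe $(a,\varsigma)$, play $a$ in the finite game and observe the sign $Y_t$. Give $\mathcal L_j$ a sign with conditional mean $\varsigma(Y_t-\langle a,\mu_t\rangle/\sigma)/2$, and end round $t$.

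Level $j$ *passes* if $\mathcal L_j$ sees all its groups and picks no probe. If all levels pass, play a minimizer of $f_t$, and say that the round ends at level $j_*+1$. Each copy sees at most $T$ simulated rounds. We pad its run to length $T$ with singleton action sets.

**Averaging over $\theta$.** Given everything our learner has seen, the feedback of a probe has mean zero. So the history of $\mathcal L_j$ has exactly the law of a run with parameter $\theta_0$ against some adaptive adversary. In that run each probe costs $\Delta_j/(2\sigma)$. The number $N_j$ of probes chosen by $\mathcal L_j$ therefore satisfies
$$\Delta_j\,\mathbb EN_j\le2\sigma B.\tag{5}$$

**Conditioning on $\theta$.** Now the feedback of a probe has mean $\varsigma\langle a,\theta-\mu_t\rangle/(2\sigma)$. So $\mathcal L_j$ faces the parameter $\frac12(\theta,1,1)\in\Theta^+$. If level $j$ passes in round $t$, let
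$$x_{t,j}=\Big(\max_{a\in\mathcal A_{t,j}}|\langle a,\theta-\mu_t\rangle|-\Delta_j\Big)_+,$$
and let $x_{t,j}=0$ otherwise. A pass costs $\mathcal L_j$ at least $\tau x_{t,j}/(2\sigma)$. Hence
$$\mathbb E\sum_tx_{t,j}\le2\sigma R/\tau.\tag{6}$$

**The regret in the finite game.** Suppose round $t$ ends at level $j$, so that $A_t\in\mathcal A_{t,j}$. We claim that
$$\mathrm{gap}_t(A_t)\le8\Delta_j+2\sum_ix_{t,i}.$$
This is trivial for $j=1$. For $j>1$, let $a^*$ be an optimal action and let $i<j$ be the largest index with $a^*\in\mathcal A_{t,i}$. Level $i$ passed and contains both $a^*$ and $A_t$, so
$$\mathrm{gap}_t(A_t)\le f_t(A_t)-f_t(a^*)+2\Delta_i+2x_{t,i}.$$
If $i=j-1$, then $2\Delta_i=4\Delta_j$. Otherwise $f_t(a^*)>4\Delta_{i+1}=2\Delta_i$. Since $f_t(A_t)\le4\Delta_j$, the claim holds in both cases.

Summing over $t$ and using (5), (6) and $\Delta_{j_*+1}\le1/n$, we get
$$v\le8+j_*\big(16\sigma B+4\sigma R/\tau\big).$$
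The theorem follows because $\tau\ge T/(8n)$. ∎

**Proof of Corollary 4.** Put $B=R(1)\le R(S)$. Lemma 8 gives $B\ge c\min\{T,\sqrt{kT}\}$. If $S\le3$, then $T\Psi(S,B)\le\min\{T,3kT/B\}=O(B)$, and we are done.

For $S\ge4$, let $\Theta$ be the set of $(S-2)$-sparse vectors in the unit ball of $\mathbb R^{d-2}$. Then $\theta_0\in\Theta_1$ and $\Theta^+\subseteq\Theta_S$. For $n\le T/4$, Theorems 2 and 3 give
$$\Phi_n(S)\le c_1\Lambda^{5/2}\big(B+nR(S)/T\big).$$
Let $\kappa=c_2\Lambda^{5/2}$, with $c_2\ge\max\{1,2c_1\}$ large enough that $\kappa B\ge1$. Take
$$n=\lceil\kappa B/\Psi(S,\kappa B)\rceil\le2\kappa^2B/\Psi(S,B).$$
By (1), $\Phi_n(S)\ge\kappa B$. If $n\le T/4$, the first display gives $R(S)\ge TB/n$. Otherwise $R(S)\ge B\ge TB/(4n)$. In both cases $R(S)\ge T\Psi(S,B)/(8\kappa^2)$. The second statement now follows from Theorem 1. ∎

**Proof of Theorem 5.** All rewards are signs. Put
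$$s=S-1,\qquad p=\lfloor(d-1)/s\rfloor,\qquad N=\lfloor sp/(2^{16}\Delta^2)\rfloor,\qquad\tau=\lfloor T/N\rfloor .$$
Then $sp\ge(d-1)/2\ge64$, so $N\ge1$. There will be $sN$ stages, each of at most $\tau'=\lfloor T/(sN)\rfloor\ge1$ rounds. Draw $x$ as in Lemma 11, using $s$ blocks of $p$ coordinates that exclude the first coordinate. Let $\theta_*=e_1/2+4\Delta x$, which lies in $\Theta_S$.

At the start of a stage, the adversary computes the posterior law of $x$. Let $P$ project onto the span of the posterior mean and of the eigenvectors of the posterior second moment with eigenvalue above $64/(sp)$. That matrix has trace one, so $\operatorname{rank}P\le sp/64+1\le sp/32$.

The adversary draws a fresh sample $x'$ from the posterior. It offers the safe action $2\Delta e_1$ and the risky action $x'-Px'$. The stage ends after $\tau'$ rounds or at the first risky play. After the last stage the action set is $\{2\Delta e_1,0\}$.

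Averaged over $x$, every risky reward is a fair sign. So the history has the same law as under the $1$-sparse parameter $e_1/2$, with the same rule for producing action sets. That instance has gap $\Delta$ in every round. If the expected number of risky plays exceeds $sN/8$, its regret is $\Omega(Sd/\Delta)$, and the first alternative holds.

Otherwise some stage $i$ contains a risky play with probability at most $1/8$. Only risky rewards carry information about $x$. The information in each is at most the posterior mean square of its expectation, which is at most $16\Delta^2\cdot64/(sp)$. So the history $\mathcal H$ before stage $i$ satisfies
$$\mathrm I(x;\mathcal H)\le sN\cdot\frac{2^{10}\Delta^2}{sp}\le\frac s{64}.$$
The Donsker–Varadhan inequality and Lemma 11 give, for the projection of stage $i$,
$$\mathbb E\|Px\|^2\le\frac4s\Big(\mathrm I(x;\mathcal H)+\frac{sp}{32p}\Big)\le\frac3{16}.$$
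Hence $\|Px\|^2\le1/2$ with probability at least $5/8$.

Now modify the adversary so that it uses $x'=x$ in stage $i$. The joint law of $(\mathcal H,x')$ is unchanged, and safe rewards do not depend on $x$. So the learner still plays safe throughout stage $i$ with probability at least $7/8$.

With probability at least $1/2$, both events occur. The learner then earns $\Delta$ for $\tau'$ rounds, while the risky action has mean $4\Delta(1-\|Px\|^2)\ge2\Delta$. Since $sN\le Sd/\Delta^2$, the expected regret is at least $\tau'\Delta/2\ge\Delta^3T/(4Sd)$. ∎

## E Supporting lemmas

**Lemma 10.** *The forecaster of Section 2.1 satisfies (2).*

*Proof.* Put $z_t(\vartheta)=\langle A_t,\vartheta-\theta_*\rangle$ and
$$U_t=\sum_\vartheta\pi_0(\vartheta)\exp\Big(\sum_{u\le t}\big(\tfrac12\varepsilon_uz_u(\vartheta)-\tfrac14z_u(\vartheta)^2\big)\Big).$$
The summands of $U_{t-1}$ are proportional to the forecaster's weights in round $t$. For $|z|\le2$, the conditional expectation of $e^{\varepsilon_tz/2-z^2/4}$ is at most $e^{-z^2/8}\le1-z^2/16$. By Jensen's inequality,
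$$\mathbb E\log U_T\le-\tfrac1{16}\,\mathbb E\sum_t(\hat X_t-\langle A_t,\theta_*\rangle)^2 .$$
Keeping only the summand $\vartheta_0$ gives $\mathbb E\log U_T\ge-2S\Lambda-1/4$. The claim follows since $5\le3\Lambda$. ∎

**Lemma 11.** *Let $x=s^{-1/2}\sum_{j=1}^s\xi_je_{i_j}$. Here the $\xi_j$ are fair signs, the $i_j$ are uniform on disjoint sets of $p$ coordinates each, and all are independent. Every fixed projection $P$ satisfies*
$$\mathbb E\exp\big(s\|Px\|^2/4\big)\le\exp(\operatorname{rank}P/p).$$

*Proof.* Given the indices, $s\|Px\|^2=\xi^\top H\xi$, where $H$ is a principal submatrix of $P$ and so $0\preceq H\preceq I$. For a standard normal vector $g$,
$$\mathbb E_\xi e^{\xi^\top H\xi/4}=\mathbb E_g\mathbb E_\xi e^{\langle H^{1/2}g,\xi\rangle/\sqrt2}\le\mathbb E_ge^{g^\top Hg/4}=\det(I-H/2)^{-1/2}\le e^{\operatorname{tr}H/2}.$$
The trace $\sum_jP_{i_ji_j}$ is a sum of independent variables in $[0,1]$ with total mean at most $\operatorname{rank}P/p$. Since $e^{u/2}\le1+u$ on $[0,1]$, taking expectations completes the proof. ∎
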